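# A sharp lower bound for testing cross-sectional independence in Gaussian panels with unstructured serial correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max based test of Wang, Liu, Feng and Ma (2023) detects dependence in an $N\times T$ panel once one correlation exceeds $\delta\sqrt{A\log N/T}$ with $\delta>2$, where $A\ge1$ measures serial correlation. The available lower bound lacks the factor $A$. We prove a lower bound that contains it. The errors are Gaussian and $N/T\to\gamma\in(0,\infty)$. The serial covariance has a bounded spectrum and unknown eigenvectors, its eigenvalues and the variances of the units are known only up to $o(1)$, and the rows of the cross-sectional covariance are bounded in $\ell_\tau$, $\tau<2$. Under an analytic condition on the limiting serial spectrum, no test is asymptotically better than random guessing, in the minimax sense, when $\delta\le 2-Ce^{-c/(2-\tau)}$. The constant 2 is therefore exact as $\tau\uparrow2$. The condition holds at every $\gamma$ for AR(1) errors and for ARMA(1,1) errors with coefficients of the same sign, and at small $\gamma$ for every spectrum. For tests that use only the sample correlations of the errors, the bound also holds with sparse serial covariance and unit variances. The least favourable alternatives hide one correlated pair in a background of weak correlations.

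## 1. Introduction

This paper asks how small a cross-sectional correlation can be detected in a large panel with serially correlated errors. Inference in panels often treats the units as independent, and the usual diagnostics for this assumption are built from sample correlations. Breusch and Pagan (1980) and Pesaran (2015) use sums of correlations or of their squares. Feng et al. (2022) add the maximum, which is better suited to sparse alternatives.

These tests assume independence over time. Baltagi et al. (2016) and Hounyo et al. (2026) adapt sum based tests to serial correlation. Wang et al. (2023), building on Chen and Liu (2018), adapt the max based test and combine it with a sum based test by Fisher's method.

Serial correlation costs the max based test a constant factor. If $\Sigma$ is the serial covariance, put
$$A(\Sigma)=T\|\Sigma\|_F^2/\operatorname{tr}^2(\Sigma)\ge1 .$$
Theorem 2.3 of Wang et al. (2023) gives consistency when some correlation is at least
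$$\delta\sqrt{A(\Sigma)\log N/T},\qquad\delta>2. \tag{1.1}$$
The best lower bound known to us, Theorem 2.6 of Chen and Liu (2018), is $2\sqrt{\log N/T}$. The ratio $\sqrt{A(\Sigma)}$ can be arbitrarily large. One might expect to recover part of it by a better use of the sample correlation matrix, as nonlinear shrinkage does in covariance estimation (Ledoit and Péché, 2011).

We identify settings in which this cannot be done uniformly over the range of sparsity exponents $\tau<2$ covered by (1.1). For Gaussian errors with $N/T\to\gamma$, there are three contributions.

1. Under an analytic condition on the spectrum of $\Sigma$, we prove a lower bound for all tests whose constant tends to that of (1.1) exponentially fast as $\tau\uparrow2$. Here $\Sigma$ is unstructured and the variances of the units are not known exactly.
2. Under the same condition, we prove the same bound for all functions of the sample correlations of the errors, with matrices that satisfy every covariance assumption of Wang et al. (2023).
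3. We verify the condition for both error designs in their simulations. It follows that, for every $\gamma$, the threshold $2\sqrt{A\log N/T}$ is exactly minimax as $\tau\uparrow2$ over unstructured, well-conditioned $\Sigma$ with $A(\Sigma)\le A$.

Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in the Supplementary Material.

**Notations.** A prime denotes transposition, $\|\cdot\|$ the operator or Euclidean norm, and $\|\cdot\|_F$ the Frobenius norm. The Wishart law with $n$ degrees of freedom and scale matrix $\Psi$ is $W_N(n,\Psi)$. Positive constants $c,C$ may change from line to line.

## 2. The main results

### 2.1 Problem description

Consider the panel
$$y_{it}=x_{it}'\beta_i+\epsilon_{it},\qquad E=(\epsilon_{it})=U^{1/2}Z\Sigma^{1/2},$$
where $U$ is $N\times N$, $\Sigma$ is $T\times T$, and both are positive definite. The units are independent when $U$ is diagonal. Write
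$$r(U)=\max_{i<j}|U_{ij}|/\sqrt{U_{ii}U_{jj}} .$$
For a test $\phi$ with values in $[0,1]$ and classes $\mathcal S,\mathcal U$, define
$$\mathcal R(\phi;\mathcal S,\mathcal U)=\sup_{\Sigma\in\mathcal S}\mathbb E_{I,\Sigma}\,\phi+\sup_{\Sigma\in\mathcal S,\ U\in\mathcal U}\mathbb E_{U,\Sigma}(1-\phi),$$
with the suprema also taken over the slopes. A test that ignores the data has risk one.

### 2.2 Related works

The max based statistic is $L_N=\max_{i<j}\hat\rho_{ij}^2$, where the $\hat\rho_{ij}$ are the correlations of the least squares residuals. Wang et al. (2023) assume that $U$ and $\Sigma$ have eigenvalues bounded away from zero and infinity, that $U_{ii}=1$, and that the rows of both matrices are bounded in $\ell_\tau$ for some $\tau<2$. The lower bound of Chen and Liu (2018) treats $\Sigma$ as known, so it cannot reflect any cost of serial correlation.

Confounding between $U$ and $\Sigma$ has been noticed before. Efron (2009) describes the leakage of one covariance into estimates of the other. Hoff (2016) shows that no nontrivial unbiased test is invariant under all nonsingular transformations of the time index. These results do not give a detection threshold.

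Our proof borrows the two representations of the matrix $t$ distribution (Dickey, 1967), a moment recursion for inverse Wishart matrices (von Rosen, 1988), and the truncated second moment method (see Butucea and Ingster, 2013). Lemma S.2 is related to the eigenvector overlap results of Ledoit and Péché (2011), Lin and Pan (2024) and Ding et al. (2024). Lemma S.4 is a small-argument version of the spherical integral asymptotics of Guionnet and Maïda (2005). We prove the versions that we need.

### 2.3 Lower bounds

**Assumption 1.** The entries of $Z$ are independent $\mathcal N(0,1)$ variables. Each unit has a fixed number $p$ of nonrandom, linearly independent regressors, and $N/T\to\gamma\in(0,\infty)$.

**Assumption 2.** The reference matrices $\Sigma_0=\Sigma_{0,T}$ have eigenvalues in a fixed compact subset of $(0,\infty)$, and their spectral distributions converge to $H$.

Put $h_j=\int s^j\,dH(s)$ and $A=h_2/h_1^2$. The spectral distribution of $Z\Sigma_0Z'/T$ converges to a law $\mu$ with variance $\gamma h_2$. Its Cauchy transform $g(z)=\int(z-x)^{-1}d\mu(x)$ satisfies
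$$z=\frac1{g(z)}+\int\frac{s\,dH(s)}{1-\gamma s g(z)},\qquad z\in\mathbb C\setminus\mathbb R \tag{2.1}$$
(Silverstein and Bai, 1995). Let $\xi(z)=\gamma\{zg(z)-1\}$.

**Assumption 3.** There is a simply connected domain $\mathcal O\subset\mathbb C$, symmetric about the real axis and containing the closure of $\xi(\mathbb C\setminus\mathbb R)$, and an analytic function $F_*$ on $\mathcal O$ such that $F_*(\xi(z))=z-1/g(z)$.

Gaussian errors are a special case of the sub-Gaussian errors of Wang et al. (2023), so the lower bounds also apply to that larger family. Assumption 3 says that the reciprocal of the $S$-transform of $\mu$ (Voiculescu, 1987) continues analytically far enough. It is verified for standard models in Section 3.

Let $\mathcal S_N$ consist of the matrices $\Sigma$ whose ordered eigenvalues are within $1/\log N$ of those of $\Sigma_0$. On this class $A(\Sigma)\to A$ uniformly. Let $\mathcal U_N(\delta,\tau)$ consist of the matrices $U$ with
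$$\|U-I\|\le\frac1{\log N},\qquad \max_j\sum_k|U_{jk}|^\tau\le2,\qquad r(U)\ge\delta\sqrt{\frac{A\log N}{T}} .$$

**Theorem 2.1.** Under Assumptions 1–3, there are $c,C>0$, depending only on $(\gamma,H)$, such that if $0<\tau<2$ and
$$0<\delta\le2-C\exp\{-c/(2-\tau)\}, \tag{2.2}$$
then
$$\liminf_{N\to\infty}\ \inf_\phi\ \mathcal R\big(\phi;\mathcal S_N,\mathcal U_N(\delta,\tau)\big)\ge1 .$$

The infimum is over all tests, including those that use $\Sigma_0$, $\delta$ and $\tau$. The theorem departs from the assumptions of Wang et al. (2023) in two ways: $\Sigma$ need not be sparse, and $U_{ii}=1+o(1)$ replaces $U_{ii}=1$. Both departures disappear for tests based on correlations.

**Theorem 2.2.** Under Assumptions 1–3 and (2.2), suppose that the errors are observed and that $\phi$ is a function of their sample correlations $\sum_t\epsilon_{it}\epsilon_{jt}/(\sum_t\epsilon_{it}^2\sum_t\epsilon_{jt}^2)^{1/2}$. Then the conclusion of Theorem 2.1 remains true when $\Sigma$ is restricted to be diagonal and $U$ to have unit diagonal.

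Here is an informal description of the construction. When the eigenvectors of $\Sigma$ are unknown, only $G=EE'/T$ matters. A single correlated pair moves $G_{ij}$, but it also moves $(G^2)_{ij},(G^3)_{ij},\dots$, and a test can pool these movements.

We therefore surround the pair with a weak random background. An inverse Wishart background is exactly interchangeable with a small perturbation of $\Sigma$, so it is invisible. It also lets us set $(U^2)_{ij},\dots,(U^d)_{ij}$ separately from $U_{ij}$. We choose these so that the log likelihood ratio is nearly an affine function of $G_{ij}$, which leaves nothing for the higher powers to detect.

### 2.4 Optimality of the max based test

The following upper bound is essentially that of Wang et al. (2023). We record it because their statement assumes that $\Sigma$ is sparse.

**Theorem 2.3.** Under Assumption 1, fix $A\ge1$ and $\delta>\delta_1>2$, and reject when $L_N>\delta_1^2A\log N/T$. Let $\Sigma$ have eigenvalues in a fixed compact subset of $(0,\infty)$ and satisfy $A(\Sigma)\le A+o(1)$. Uniformly over such $\Sigma$, the rejection probability tends to zero over all diagonal $U$, and to one over all $U$ with $r(U)\ge\delta\sqrt{A\log N/T}$.

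Thus, in the setting of Theorem 2.1 or 2.2, the minimax constant lies between $2-Ce^{-c/(2-\tau)}$ and $2$. Assumption 3 is not needed if only an upper bound on $A(\Sigma)$ is given.

**Corollary 2.1.** Under Assumption 1, fix $A>1$ and $C_0\ge2A$. Let $\mathcal S$ contain all $\Sigma$ with eigenvalues in $[C_0^{-1},C_0]$ and $A(\Sigma)\le A$, and define $\mathcal U_N(\delta,\tau)$ with this $A$.

1. If $\delta>2$, the max based test has $\mathcal R(\phi;\mathcal S,\mathcal U_N(\delta,\tau))\to0$ for every $\tau<2$.
2. If $0<\delta<2$, there is $\tau<2$ for which $\liminf_N\inf_\phi\mathcal R(\phi;\mathcal S,\mathcal U_N(\delta,\tau))\ge1$.

## 3. Examples

**Proposition 3.1.** Assumption 3 holds in each of the following cases.

1. $H$ is any law with compact support in $(0,\infty)$, and $\gamma$ is below a positive threshold depending on $H$.
2. $\gamma$ is arbitrary, and $H$ is the limiting spectrum of the stationary process $\epsilon_t=a\epsilon_{t-1}+e_t+be_{t-1}$ with $|a|,|b|<1$ and $ab\ge0$.

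The second case covers both designs in the simulations of Wang et al. (2023). Their initial condition changes $\Sigma_0$ by a matrix of bounded rank and does not affect $H$. The table gives thresholds in units of $\sqrt{\log N/T}$.

| Design | $A$ | Previous lower bound | New lower bound, $\tau\uparrow2$ | Max based test |
|---|---|---|---|---|
| $a=0.6,\ b=0$ | 2.125 | 2 | 2.92 | 2.92 |
| $a=0.6,\ b=0.2$ | 2.531 | 2 | 3.18 | 3.18 |

## 4. Conclusion

In the settings above, the serial correlation factor in (1.1) is a feature of the testing problem. No other function of the sample correlations, including any combination of max based and sum based statistics, lowers the threshold uniformly over $\tau<2$.

Three questions remain outside our results. We do not determine the exact constant at a fixed $\tau<2$. We do not determine it for an individual spectrum that violates Assumption 3. We also give no lower bound for procedures that look beyond the sample correlations and exploit either sparsity of $\Sigma$ or exactly equal variances.

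# Supplementary Material

Section S.1 proves the results of Sections 2 and 3. Section S.2 proves the lemmas used there.

For symmetric $N\times N$ matrices put
$$v(B,B^\sharp)=N^{-1}\operatorname{tr}(BB^\sharp)-N^{-2}\operatorname{tr}B\,\operatorname{tr}B^\sharp,\qquad v(B)=v(B,B).$$
We use the Gaussian Poincaré inequality, concentration of Lipschitz functions on the sphere, and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). We also use two facts about an $m\times n$ standard Gaussian matrix $W$ with $m\le n$:

- Its singular values lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- If $n\ge2m$, each fixed moment of $\|(WW'/n)^{-1}\|$ stays bounded as $m\to\infty$ (Halko et al., 2011, Proposition A.3).

Finally, put $\psi(\zeta)=\int s(\zeta-s)^{-1}dH(s)$ and $\zeta=1/(\gamma g(z))$. Equation (2.1) gives
$$\xi=\psi(\zeta),\qquad z-1/g=\zeta\psi(\zeta),\qquad \operatorname{Im}z=\operatorname{Im}\zeta\Big(\gamma-\int\frac{s^2\,dH}{|\zeta-s|^2}\Big).$$
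Since $\operatorname{Im}z$ and $\operatorname{Im}\zeta$ have the same sign,
$$\int\frac{s^2\,dH}{|\zeta-s|^2}<\gamma,\qquad|\xi|<\sqrt\gamma,\qquad \frac{|g|\,|\operatorname{Im}\xi|}{|\operatorname{Im}g|}=\int\frac{s|\zeta|\,dH}{|\zeta-s|^2}\le\gamma+\sqrt\gamma . \tag{S.1}$$
The last inequality uses $|\zeta|\le s+|\zeta-s|$.

## S.1 Proofs of the theorems

Fix $\kappa\in(0,1)$ and $n=\lceil N^{1+\kappa}\rceil$. Let $\mathbb P$ be the law under which
$$U^{-1}\sim W_N(n,n^{-1}I),\qquad E=U^{1/2}Z\Sigma_0^{1/2},$$
with $Z$ independent of $U$. Put $G=EE'/T$ and $Q_0=E\Sigma_0^{-1}E'/T$. Let $\Lambda$ be the diagonal matrix of the ordered eigenvalues $\lambda_k$ of $G$. Given $(U,E)$, draw $O=(u_1,\dots,u_N)$ uniformly among the orthogonal matrices with $G=O\Lambda O'$.

**Lemma S.1.** Let $V^{-1}\sim W_T(n+T-N,n^{-1}I)$ be independent of $Z$, and put $\Sigma_1=\Sigma_0^{1/2}V\Sigma_0^{1/2}$. Under $\mathbb P$, the matrix $E$ has the law of $Z\Sigma_1^{1/2}$. Moreover, $\|U-I\|$ and $\|\Sigma_1-\Sigma_0\|$ are at most $CN^{-\kappa/2}$ with probability tending to one.

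**Lemma S.2.** Under Assumptions 1 and 3, there are $c_1,C_1>0$, depending only on $(\gamma,H)$, such that for every $d\ge1$ some real polynomial $f$ of degree at most $d$ has the following property. Let $\Sigma$ be any deterministic sequence satisfying Assumption 2, let $(\lambda_k,u_k)$ be the eigenpairs of $Z\Sigma Z'/T$, and let $Q=ZZ'/T$. Then
$$\Big[\frac1N\sum_k\{u_k'f(Q)u_k-\lambda_k\}^2\Big]^{1/2}\le C_1e^{-c_1d}+o_P(1).$$

**Lemma S.3.** Let $f$ be a fixed polynomial of degree at most $d$, with $d\kappa\le1/21$. There are deterministic polynomials $q=q_N$ such that, under $\mathbb P$, $\|q(U)\|\le N^{1/20}$ with probability tending to one and
$$\frac1N\sum_k\big[u_k'\{q(U)-f(Q_0)\}u_k\big]^2=o_P(1).$$

**Lemma S.4.** Let $o_1,\dots,o_N$ be the rows of a Haar orthogonal matrix, and put $\mathcal M(B)=\mathbb E\exp(\sqrt N\,o_1'Bo_2)$. Uniformly over symmetric $B,B^\sharp$ of norm at most $N^{1/10}$ and over pairs $\{i,j\}\ne\{1,2\}$,
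$$\mathcal M(B)=\{1+o(1)\}e^{v(B)/2},$$
$$\mathbb E\exp\big(\sqrt N\,o_1'Bo_2+\sqrt N\,o_i'B^\sharp o_j\big)=\{1+o(1)\}\mathcal M(B)\mathcal M(B^\sharp).$$

### S.1.1 Proof of Theorem 2.1

Set
$$\kappa=2-\tau,\qquad d=\lfloor1/(21\kappa)\rfloor,\qquad v_*=\gamma h_2,\qquad\eta=2C_1e^{-c_1d}/\sqrt{v_*}.$$
It is enough to prove the conclusion for $\delta\le2-20\eta$ when $d\ge1$ and $\eta<1/10$. Indeed, enlarging $C$ makes (2.2) empty for all other $\tau$.

*Step 1: a typical event.* Take $f$ from Lemma S.2 and $q$ from Lemma S.3. Put
$$B=q(U),\qquad\tilde B=O'BO,\qquad\Delta=\tilde B-\Lambda .$$
Apply Lemma S.2 conditionally on $\Sigma_1$ in the representation of Lemma S.1. There $ZZ'/T=E\Sigma_1^{-1}E'/T$, which differs from $Q_0$ by $o_P(1)$ in operator norm. Combining this with Lemma S.3, we find a constant $K$ and a sequence $\varepsilon_N\to0$ such that the event
$$\mathcal E=\Big\{\|\tilde B\|\le N^{1/20},\ \ \|\Lambda\|\le K,\ \ |v(\Lambda)-v_*|\le\varepsilon_N,\ \ \frac1N\sum_k\Delta_{kk}^2\le\eta^2v_*\Big\}$$
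has $\mathbb P$-probability tending to one.

For orthogonal $R$, the law of $(U,E,O)$ is invariant under $(U,E,O)\mapsto(RUR',RE,RO)$. Hence $O$ is Haar distributed and independent of $(\Lambda,\tilde B)$. The law is also invariant under $O\mapsto OS$ for a diagonal sign matrix $S$. Hence, given $\Lambda$, the matrices $\tilde B$ and $S\tilde BS$ have the same law. The event $\mathcal E$ is unchanged by this conjugation.

*Step 2: the alternatives.* Define $t>0$ by $t^2v_*=4(1-8\eta)\log N$. For $i<j$ put
$$\ell_{ij}=\frac{\exp(t\sqrt N B_{ij})}{\mathcal M(tB)},\qquad d\mathbb P_{ij}=\ell_{ij}\,d\mathbb P .$$
If $o_i$ denotes the $i$th row of $O$, then $B_{ij}=o_i'\tilde Bo_j$ and $G_{ij}=o_i'\Lambda o_j$. Therefore $\mathbb E(\ell_{ij}\mid\Lambda,\tilde B)=1$. So $\mathbb P_{ij}$ is a probability, and $(\Lambda,\tilde B)$ has the same law under it as under $\mathbb P$. By conjugation invariance, the spectrum of $U$ also keeps its law. Since $\ell_{ij}$ is a function of $U$ alone, $\mathbb P_{ij}$ is the model $E=U^{1/2}Z\Sigma_0^{1/2}$ with a different prior on $U$.

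*Step 3: the alternatives lie in $\mathcal U_N(\delta,\tau)$.* On $\mathcal E$, Lemma S.4 gives, for $x=\pm1$,
$$\mathbb E_{ij}\big(e^{x\sqrt NG_{ij}}\mid\Lambda,\tilde B\big)=\frac{\mathcal M(t\tilde B+x\Lambda)}{\mathcal M(t\tilde B)}=\{1+o(1)\}\exp\{xt\,v(\tilde B,\Lambda)+v(\Lambda)/2\}.$$
Thus $\sqrt NG_{ij}=t\,v(\tilde B,\Lambda)+O_P(1)$ under $\mathbb P_{ij}$. Because $\Lambda$ is diagonal, $v(\Delta,\Lambda)$ involves only the diagonal of $\Delta$. The Cauchy–Schwarz inequality then gives $|v(\tilde B,\Lambda)-v_*|\le\{\eta+o(1)\}v_*$ on $\mathcal E$. Consequently
$$\mathbb P_{ij}\big(|\sqrt NG_{ij}-tv_*|\le2\eta tv_*\big)\to1 . \tag{S.2}$$

With probability tending to one, $\|U-I\|\le CN^{-\kappa/2}$. Given such a $U$, the variable $G_{ij}$ has mean $U_{ij}\operatorname{tr}(\Sigma_0)/T$ and variance $O(1/T)$. By (S.2),
$$r(U)\ge\big\{2(1-2\eta)\sqrt{1-8\eta}-o_P(1)\big\}\sqrt{A\log N/T},$$
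and $2(1-2\eta)\sqrt{1-8\eta}>2-20\eta\ge\delta$. By Hölder's inequality,
$$\sum_{k\ne j}|U_{jk}|^\tau\le N^{1-\tau/2}\|U-I\|^\tau\le CN^{1-\tau(1+\kappa)/2}\to0, \tag{S.3}$$
since $(2-\kappa)(1+\kappa)>2$. Hence $\mathbb P_{ij}\{U\in\mathcal U_N(\delta,\tau)\}\to1$.

*Step 4: the second moment.* Define
$$Y_{ij}=\mathbb E(\ell_{ij}1_{\mathcal E}\mid O,\Lambda)\;1\{\sqrt NG_{ij}\le(1+2\eta)tv_*\}.$$
By (S.2), $\mathbb EY_{ij}\to1$. Let $\tilde B^\sharp$ be a copy of $\tilde B$, conditionally independent given $\Lambda$ and independent of $O$. Define $\Delta^\sharp$ and $\mathcal E^\sharp$ from it. For two different pairs, drop the last indicator and integrate over $O$. The second part of Lemma S.4 gives
$$\mathbb E(Y_{ij}Y_{i'j'})\le1+o(1). \tag{S.4}$$

For equal pairs, bound that indicator by $\exp\{(1+2\eta)t^2v_*-t\sqrt NG_{ij}\}$. Integrating over $O$ gives
$$\begin{aligned}\mathbb EY_{ij}^2&\le e^{(1+2\eta)t^2v_*}\,\mathbb E\Big[1_{\mathcal E\cap\mathcal E^\sharp}\frac{\mathcal M\{t(\tilde B+\tilde B^\sharp-\Lambda)\}}{\mathcal M(t\tilde B)\mathcal M(t\tilde B^\sharp)}\Big]\\&=\{1+o(1)\}e^{(1+2\eta)t^2v_*}\,\mathbb E\Big[1_{\mathcal E\cap\mathcal E^\sharp}\,e^{t^2v(\Delta,\Delta^\sharp)-t^2v(\Lambda)/2}\Big].\end{aligned}$$
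On $\mathcal E\cap\mathcal E^\sharp$,
$$v(\Delta,\Delta^\sharp)\le\eta^2v_*+\Xi,\qquad\Xi=N^{-1}\sum_{k\ne l}\Delta_{kl}\Delta^\sharp_{kl}.$$
By Step 1 we may replace $\Delta^\sharp$ by $S\Delta^\sharp S$ with independent random signs. Then $\Xi$ is a centred quadratic form in the signs. Its matrix has squared Frobenius norm at most $N^{-2}\|\Delta\|^2\|\Delta^\sharp\|_F^2\le CN^{-4/5}$. By the Hanson–Wright inequality, $\Xi>\eta v_*$ has conditional probability at most $2\exp(-cN^{2/5})$. Since $t^2|\Xi|\le CN^{1/10}\log N$, this event contributes $o(1)$. For large $N$ we obtain
$$\mathbb EY_{ij}^2\le\exp\{t^2v_*(1/2+4\eta)\}=N^{2-128\eta^2}. \tag{S.5}$$

Let $\bar Y$ and $\bar{\mathbb P}$ be the averages of $Y_{ij}$ and $\mathbb P_{ij}$ over all pairs. By (S.4) and (S.5), $\mathbb E(\bar Y-1)^2\to0$. The likelihood ratio of $(O,\Lambda)$ under $\bar{\mathbb P}$ against $\mathbb P$ is at least $\bar Y$ and has mean one, so it tends to one in $L^1$. Therefore
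$$\text{the total variation distance between the laws of }G\text{ under }\bar{\mathbb P}\text{ and }\mathbb P\text{ tends to zero.} \tag{S.6}$$

*Step 5: arbitrary tests.* Set the slopes to zero, so that the data are $E$. For a test $\phi$, let $\bar\phi(E)$ be the average of $\phi(ER)$ over Haar orthogonal $T\times T$ matrices $R$. Two matrices with the same $EE'$ differ by such a rotation, so $\bar\phi$ is a function of $G$.

By Lemma S.1, $\mathbb E\bar\phi$ is an average of null rejection probabilities at $\Sigma=R'\Sigma_1R$. This matrix lies in $\mathcal S_N$ with probability tending to one, by Weyl's inequality. Likewise $\bar{\mathbb E}(1-\bar\phi)$ is an average of type II errors at $(U,R'\Sigma_0R)$, and Step 3 applies to $U$. Hence, uniformly in $\phi$,
$$\mathcal R\big(\phi;\mathcal S_N,\mathcal U_N(\delta,\tau)\big)\ge\mathbb E\bar\phi+\bar{\mathbb E}(1-\bar\phi)-o(1)\ge1-o(1)$$
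by (S.6). ∎

### S.1.2 Proof of Theorem 2.2

The sample correlations are functions of $G$, so (S.6) applies directly. Their law depends on $\Sigma$ only through its eigenvalues, and on $U$ only through its correlation matrix. We may therefore replace $\Sigma_0$ and $\Sigma_1$ by the diagonal matrices of their eigenvalues, and $U$ by its correlation matrix. This leaves $r(U)$ unchanged and preserves the bound $\|U-I\|\le CN^{-\kappa/2}$, hence also (S.3). The last display of Step 5 then holds with $\phi$ in place of $\bar\phi$. ∎

### S.1.3 Proof of Theorem 2.3

By scale invariance, assume $U_{ii}=1$. Let $w_i$ be the rows of $U^{1/2}Z$, and let $P_i$ be the residual projection of unit $i$. Then
$$\hat\epsilon_i'\hat\epsilon_j=w_i'M_{ij}w_j,\qquad M_{ij}=\Sigma^{1/2}P_iP_j\Sigma^{1/2}.$$
The matrix $M_{ij}$ has bounded norm and differs from $\Sigma$ by rank at most $2p$. The Hanson–Wright inequality gives $\max_i|\,\|\hat\epsilon_i\|^2/\operatorname{tr}\Sigma-1|=o_P(1)$.

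Under the null hypothesis, for $i\ne j$ and $x\to0$,
$$\mathbb E\,e^{xw_i'M_{ij}w_j}=\det(I-x^2M_{ij}'M_{ij})^{-1/2}=\exp\big[\{1+o(1)\}x^2\|\Sigma\|_F^2/2\big].$$
Fix $\delta_2\in(2,\delta_1)$. Chernoff's bound shows that $|w_i'M_{ij}w_j|>\delta_2\|\Sigma\|_F\sqrt{\log N}$ has probability at most $2N^{-\delta_2^2/2+o(1)}$. A union bound proves the first claim.

Under the alternative, take a pair attaining $r(U)$. Then $w_i'M_{ij}w_j$ has mean $U_{ij}\{1+o(1)\}\operatorname{tr}\Sigma$ and variance $O(T)$. Chebyshev's inequality proves the second claim. ∎

### S.1.4 Proof of Proposition 3.1

(1) Near infinity, $\psi(\zeta)=h_1/\zeta+O(\zeta^{-2})$. So $F_*(\xi)=\xi\psi^{-1}(\xi)$ is analytic on some disc $|\xi|<r_H$. If $\gamma<r_H^2$, then (S.1) puts the closure of the range of $\xi$ inside this disc. The identity $F_*(\xi(z))=z-1/g(z)$ holds for large $|z|$, and extends by analytic continuation.

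(2) If $a=b=0$, then $F_*(\xi)=h_1(1+\xi)$ is entire. Otherwise we may assume $a,b\ge0$, since changing both signs leaves $H$ unchanged. By Szegő's theorem, $H$ is the law of $s(\cos\vartheta)$ with $\vartheta$ uniform, where
$$s(x)=\frac{\alpha_0+\alpha_1x}{1-\alpha_2x},\qquad\alpha_0>\alpha_1\ge0,\quad0\le\alpha_2<1,\quad\alpha_1+\alpha_0\alpha_2>0 .$$
Thus $H$ has a density bounded below on its support $[s_-,s_+]$. The set where $\int s^2|\zeta-s|^{-2}dH\le\gamma$, together with $\infty$, is closed by Fatou's lemma and misses this interval. It is therefore a compact subset of the simply connected domain $\Omega=(\mathbb C\cup\{\infty\})\setminus[s_-,s_+]$.

By (S.1), it suffices to show that $\psi$ is injective on $\Omega$. We may then take $\mathcal O=\psi(\Omega)$ and $F_*(\xi)=\xi\psi^{-1}(\xi)$.

Parametrize $\Omega$ by $\zeta=s\{(w+w^{-1})/2\}$ with $|w|<1$. Averaging over $\vartheta$ gives
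$$(\alpha_1+\alpha_0\alpha_2)\,\psi=\frac{(2w-\alpha_2-\alpha_2w^2)(\alpha_0+\alpha_1w)}{1-w^2}.$$
The derivative of the right side with respect to $\operatorname{artanh}w$ is
$$\alpha_1\alpha_2(1-w^2)+(1-\alpha_2)(\alpha_0+\alpha_1)\frac{1+w}{1-w}+(1+\alpha_2)(\alpha_0-\alpha_1)\frac{1-w}{1+w},$$
which has positive real part. The variable $\operatorname{artanh}w$ ranges over a strip, which is convex. Integrating along segments shows that $\psi$ is injective. ∎

### S.1.5 Proof of Corollary 2.1

The first claim is Theorem 2.3. For the second, choose $a\in(0,1)$ such that $A_0=(1+a^2)/(1-a^2)$ satisfies $\delta^2A/4<A_0<A$. Take $\Sigma_0=(a^{|s-t|})_{s,t}$. Then $A(\Sigma_0)\to A_0$, and the eigenvalues of $\Sigma_0$ lie between $(1-a)/(1+a)$ and $(1+a)/(1-a)\le2A_0$. So $\mathcal S_N\subset\mathcal S$ for large $N$. Apply Proposition 3.1 and Theorem 2.1 with the constant $\delta\sqrt{A/A_0}<2$ and $\tau$ close to 2. ∎

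## S.2 Proofs of the lemmas

### S.2.1 Proof of Lemma S.1

Integrating out the Wishart matrix shows that $Y=U^{1/2}Z$ has density proportional to $\det(nI_N+YY')^{-(n+T)/2}$. Similarly, $ZV^{1/2}$ has density proportional to $\det(nI_T+Y'Y)^{-(n+T)/2}$. The two determinants are proportional, so the laws agree. Now multiply by $\Sigma_0^{1/2}$. The norm bounds follow from the bounds on Gaussian singular values. ∎

### S.2.2 Proof of Lemma S.2

Write $G=Z\Sigma Z'/T$. By rotation invariance we may take $\Sigma=\operatorname{diag}(\sigma_s)$.

*Step 1: the joint spectral law of $G$ and $Q$.* For nonreal $z,y$, put
$$R_1=(z-G)^{-1},\qquad R_2=(y-Q)^{-1},\qquad\chi_N=N^{-1}\operatorname{tr}R_1R_2 .$$
Let $g_0=g_0(y)$ solve (2.1) for $H$ a point mass at one, and put $\omega_0=yg_0-1=g_0/(1-\gamma g_0)$. Let $z_s$ be the columns of $Z$, and use the superscript $(s)$ to indicate removal of column $s$. The Sherman–Morrison formula gives
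$$y\chi_N-\frac{\operatorname{tr}R_1}N=\frac{\operatorname{tr}R_1QR_2}N=\frac1T\sum_s\frac{z_s'R_2^{(s)}R_1^{(s)}z_s/N}{(1-\sigma_sz_s'R_1^{(s)}z_s/T)(1-z_s'R_2^{(s)}z_s/T)} .$$
The denominators have modulus at least $|\operatorname{Im}z\operatorname{Im}y|/|zy|$. Each quadratic form concentrates at its conditional mean, and removing a column changes the normalized traces by $O(1/N)$. Also $\int(1-\gamma sg)^{-1}dH=1+\xi$. Hence
$$y\chi_N-g=\chi_N\frac{1+\xi}{1-\gamma g_0}+o_P(1).$$
Use $y=1/g_0+1/(1-\gamma g_0)$, and note that $|\xi\omega_0|<1$ by (S.1). This yields
$$\chi_N\to\frac{g(z)g_0(y)}{1-\xi(z)\omega_0(y)}\quad\text{in probability}. \tag{S.7}$$

Let $(\tilde\lambda_l,\tilde u_l)$ be the eigenpairs of $Q$. Then $\chi_N$ is the two-variable Cauchy transform of the probability measure
$$\pi_N=N^{-1}\sum_{k,l}(u_k'\tilde u_l)^2\,\delta_{(\lambda_k,\tilde\lambda_l)} .$$
With probability tending to one, $\pi_N$ is supported in a fixed compact set. So it converges weakly in probability to a law $\pi$ with transform (S.7) and first marginal $\mu$.

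Expand (S.7) at $y=\infty$. Both $g_0$ and $\omega_0$ equal $y^{-1}+O(y^{-2})$ and have real coefficients. Thus $\int\tilde x^j(z-x)^{-1}d\pi(x,\tilde x)$ equals $g(z)$ times a real monic polynomial of degree $j$ in $\xi(z)$. It follows that, for each real polynomial $F$ of degree at most $d$, some real polynomial $f$ of degree at most $d$ satisfies
$$\int\frac{f(\tilde x)}{z-x}\,d\pi(x,\tilde x)=g(z)F(\xi(z)).$$

*Step 2: the choice of $f$.* Let $\nu$ be the first marginal of the signed measure $\{f(\tilde x)-x\}\,d\pi$. By Assumption 3, its Cauchy transform is
$$gF(\xi)-(zg-1)=g\,D(\xi),\qquad D=F-F_* .$$
Choose $r>0$ such that the closed $2r$-neighbourhood $\mathcal K$ of the range of $\xi$ lies in $\mathcal O$. By the Bernstein–Walsh theorem (Walsh, 1969, Chapter 4), a function analytic on a simply connected domain is approximated on each compact subset, at a geometric rate, by polynomials of degree at most $d$. So we can arrange $\sup_{\mathcal K}|D|\le Ce^{-c_1d}$. Since $F_*(\bar\xi)=\overline{F_*(\xi)}$, we may take $F$ real.

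On the range of $\xi$,
$$|\operatorname{Im}D(\xi)|\le r^{-1}|\operatorname{Im}\xi|\sup_{\mathcal K}|D| .$$
This is immediate if $|\operatorname{Im}\xi|\ge r$. Otherwise, integrate $D'$ from $\operatorname{Re}\xi$ to $\xi$ and use Cauchy's estimate. By (S.1),
$$|\operatorname{Im}\{gD(\xi)\}|\le|\operatorname{Im}g|\,|D(\xi)|+|g|\,|\operatorname{Im}D(\xi)|\le C_1e^{-c_1d}\,|\operatorname{Im}g| .$$
Stieltjes inversion now gives
$$|\nu(I)|\le C_1e^{-c_1d}\mu(I) \tag{S.8}$$
for every interval $I$ whose endpoints are not atoms of $\mu$.

*Step 3: nearby eigenvectors have nearly equal overlaps.* Condition on the eigenvalues of $G$, and assume they are at most $K$. In this step $\mathbb E$ denotes the conditional expectation, and constants may depend on $f$.

Write $Z\Sigma^{1/2}/\sqrt T=\sum_{k\le N\wedge T}\sqrt{\lambda_k}\,u_kv_k'$, and put $J_{kl}=v_k'\Sigma^{-1}v_l$. The frame $(v_k)$ has density proportional to $e^{-\mathcal H}$ with respect to the invariant measure, where
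$$\mathcal H=\frac T2\sum_k\lambda_kJ_{kk}.$$
For $k,l\le N\wedge T$, we have $u_k'f(Q)u_l=\Gamma_{kl}$, where $\Gamma=f(\Lambda^{1/2}J\Lambda^{1/2})$ and $\Lambda$ now holds the positive eigenvalues. In particular $\|\Gamma\|\le C$.

Fix $k\ne l$. Let $\partial$ be the derivative along the rotation with $\partial v_k=v_l$ and $\partial v_l=-v_k$. Integration by parts gives $\mathbb E\,\partial X=\mathbb E(X\,\partial\mathcal H)$ for smooth $X$. Here $\partial\mathcal H=T(\lambda_k-\lambda_l)J_{kl}$ and $\partial J_{kl}=J_{ll}-J_{kk}$. With $\bar J_k=\mathbb EJ_{kk}$, the choice $X=\partial\mathcal H$ gives
$$\mathbb E(\partial\mathcal H)^2=T(\lambda_k-\lambda_l)(\bar J_l-\bar J_k). \tag{S.9}$$
The left side is nonnegative, so the bounded sequence $\bar J_k$ is monotone.

The generator of the rotation commutes with $\Lambda^{1/2}$ up to a matrix of norm $\theta_{kl}=|\sqrt{\lambda_k}-\sqrt{\lambda_l}|$. Up to errors of size $C\theta_{kl}$, therefore,
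$$\partial\Gamma_{kk}=2\Gamma_{kl},\qquad\partial\Gamma_{ll}=-2\Gamma_{kl},\qquad\partial\Gamma_{kl}=\Gamma_{ll}-\Gamma_{kk}.$$
Take $X=\Gamma_{kl}(\Gamma_{ll}-\Gamma_{kk})$. By (S.9) and the Cauchy–Schwarz inequality,
$$\mathbb E(\Gamma_{ll}-\Gamma_{kk})^2\le4\mathbb E\Gamma_{kl}^2+C\theta_{kl}+C\big(T\theta_{kl}|\bar J_k-\bar J_l|\;\mathbb E\Gamma_{kl}^2\big)^{1/2}. \tag{S.10}$$

Fix $\varepsilon>0$. Cover $[0,K]$ by $M$ consecutive intervals on each of which $\sqrt x$ varies by at most $\varepsilon$. Start the first interval at $-1$, and choose endpoints that are not atoms of $\mu$. The intervals split the indices into blocks $\mathcal B$. Let $\Gamma_{\mathcal B}$ be the average of $u_k'f(Q)u_k$ over a block.

In the first block, $|u_k'f(Q)u_k-f(0)|\le C\lambda_k\le C\varepsilon^2$, because $Q\le CG$. This also covers any zero eigenvalues. In any other block, sum (S.10) over $k\ne l$ and use $\sum_{k,l\in\mathcal B}\Gamma_{kl}^2\le C|\mathcal B|$. The result is
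$$\mathbb E\sum_{k\in\mathcal B}(\Gamma_{kk}-\Gamma_{\mathcal B})^2\le C+C\varepsilon|\mathcal B|+C\big(T\varepsilon|\mathcal B|\operatorname{osc}_{\mathcal B}\bar J\big)^{1/2},$$
where $\operatorname{osc}_{\mathcal B}\bar J$ is the range of $\bar J_k$ over the block. By monotonicity these ranges have a bounded sum. Hence
$$\mathbb E\,\frac1N\sum_{\mathcal B}\sum_{k\in\mathcal B}\{u_k'f(Q)u_k-\Gamma_{\mathcal B}\}^2\le C(M/N+\sqrt\varepsilon). \tag{S.11}$$

*Step 4: conclusion.* Split $N^{-1}\sum_k\{u_k'f(Q)u_k-\lambda_k\}^2$ into its within-block and between-block parts. By Step 1, the between-block part converges in probability to $\sum_I\nu(I)^2/\mu(I)$, where intervals of measure zero contribute zero. By (S.8), this is at most $C_1^2e^{-2c_1d}$. By (S.11), the within-block part has conditional mean at most $C\sqrt\varepsilon+o(1)$. Apply Markov's inequality and let $\varepsilon\downarrow0$. ∎

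### S.2.3 Proof of Lemma S.3

Put $m=n+T$ and $\Psi=nI+TQ_0$. Given $E$, conjugacy gives $U^{-1}\sim W_N(m,\Psi^{-1})$. Write $U^{-1}=YY'$, where $Y$ has $m$ independent $\mathcal N(0,\Psi^{-1})$ columns $y_s$.

Apply Gaussian integration by parts to $\Psi Y(U^jY)'=\Psi U^{j-1}$, using
$$\frac{\partial U^j}{\partial Y_{as}}=-\sum_{l=1}^jU^l(e_ay_s'+y_se_a')U^{j+1-l},$$
where $e_a$ is the $a$th coordinate vector. For $1\le j\le d$ this gives
$$\Psi\,\mathbb E(U^{j-1}\mid E)=(m-j)\,\mathbb E(U^j\mid E)-\sum_{l=1}^j\mathbb E\big(U^l\operatorname{tr}U^{j-l}\mid E\big). \tag{S.12}$$

Let $b_l=\mathbb E\operatorname{tr}U^l=O(N)$. Define a linear map $\mathcal D$ on polynomials by
$$\mathcal Dx^{j-1}=\frac1T\Big\{(m-j)x^j-nx^{j-1}-\sum_{l=1}^jb_{j-l}x^l\Big\}.$$
Let $|h|$ denote the sum of the absolute coefficients of a polynomial $h$. On polynomials of degree below $d$, the map $\mathcal D$ raises the degree by at most one and satisfies $|\mathcal Dh|\le CN^\kappa|h|$.

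Under the prior, $U=(WW'/n)^{-1}$ with $W$ standard Gaussian. The squared norm of the gradient of $\operatorname{tr}U^l$ in $W$ is $4l^2\operatorname{tr}(U^{2l+1})/n$. The Poincaré inequality therefore gives $\operatorname{var}(\operatorname{tr}U^l)=O(1)$. Substituting in (S.12), we obtain
$$\mathbb E\{(\mathcal Dh)(U)\mid E\}=Q_0\,\mathbb E\{h(U)\mid E\}+R_h,\qquad\mathbb E\|R_h\|\le C|h|/T .$$

Set $q=f(\mathcal D)1$. Then $|q|\le CN^{d\kappa}\le CN^{1/21}$, which gives the bound on $\|q(U)\|$. Since $\|Q_0\|=O_P(1)$, iterating the last display gives
$$\|\mathbb E\{q(U)\mid E\}-f(Q_0)\|=O_P(N^{1/21-1}). \tag{S.13}$$

Given $(E,O)$, the vectors $u_k$ are fixed, and $U$ has the law of $S^{1/2}(WW'/m)^{-1}S^{1/2}$, where $S=\Psi/m$ and $W$ is $N\times m$ standard Gaussian. A second application of the Poincaré inequality gives
$$\operatorname{var}\{u_k'q(U)u_k\mid E,O\}\le C|q|^2(1+\|Q_0\|)^{2d}/m=o_P(1),$$
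with the same bound for every $k$. Together with (S.13), this proves the lemma. ∎

### S.2.4 Proof of Lemma S.4

Subtracting a multiple of $I$ changes none of the quantities involved. So assume that both matrices have trace zero and norm at most $2N^{1/10}$.

If $w$ is uniform on the unit sphere of $\mathbb R^m$ and $\theta=N\|x\|^2/(2m)$, then
$$\mathbb Ee^{\sqrt Nx'w}=\sum_{k\ge0}\frac{\theta^k}{k!}\prod_{l<k}\Big(1+\frac{2l}m\Big)^{-1}\in\big[e^{\theta-\theta^2/m},\ e^\theta\big]. \tag{S.14}$$
For the lower bound, the product is at least $e^{-k(k-1)/m}$, and Jensen's inequality applies to a Poisson variable with mean $\theta$.

Label the pair so that $j\notin\{1,2\}$, and condition on $o_1,o_2,o_i$. Then $o_j$ is uniform on the sphere of their orthogonal complement, whose dimension is $m\ge N-3$. Apply (S.14) with $x$ the projection of $B^\sharp o_i$ on this complement, so that
$$\|x\|^2=o_i'(B^\sharp)^2o_i-\sum_{l\in\{1,2,i\}}(o_l'B^\sharp o_i)^2 .$$
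By concentration on the sphere, $\|x\|^2=v(B^\sharp)+O(N^{-1/10})$ outside an event of probability at most $C\exp(-cN^{2/5})$. Off this event, the conditional expectation of $\exp(\sqrt N\,o_i'B^\sharp o_j)$ is $\{1+o(1)\}e^{v(B^\sharp)/2}$.

By (S.14), this conditional expectation is always at most $\exp(CN^{1/5})$, and so is the $L^2$ norm of $\exp(\sqrt N\,o_1'Bo_2)$. The exceptional event therefore contributes $o(1)$. Since $\mathcal M(B)\ge1$, the joint expectation equals $\{1+o(1)\}\mathcal M(B)e^{v(B^\sharp)/2}$. Taking $B=0$ gives the first assertion, and the second follows. ∎
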